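# The Cost of Prior Barriers: Worst-Case Rates for Linearized Supervised Fine-Tuning under Long Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

A *prior barrier* measures how strongly a pretrained model prefers a wrong answer to the right one. Wang et al. (2026) report that barriers are long-tailed, and give a risk bound for an ideal Bayesian learner with one target concept. We study how the entire distribution of barriers governs cross-entropy training. We assume that logits are linear in the update and that each prompt has one correct response, separated from its competitors by a margin $\gamma$. Training uses small-step gradient descent or an $\ell_2$ penalty.

We bound the test error through an explicit *effective barrier*. When it exceeds a logarithmic term, a worst-case lower bound matches, up to constants in the error and in a tail cutoff. For Pareto barriers of index $a$, with margin and response length fixed, the worst-case error on $n$ instructions first falls to $n^{-a/(a+1)}$. It then rises to $\min\{1,n^{1/a-1}/\log n\}$, although every label is correct. Up to logarithms, and with polynomial training time, no allocation based on barriers alone beats $n^{-a/(a+1)}$. For the penalized learner, selection that also uses features attains the optimal rate $n^{-a}$ from a large pool. Finally, one constant offset in the loss gives error $O(1/(\gamma^2n))$ on random data for every barrier distribution, after enough training.

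## 1 Introduction

Supervised fine-tuning (SFT) starts from a model that is already right about some instructions and confidently wrong about others. Wang et al. (2026) describe this imbalance by the prior barrier. For a Gibbs posterior, they give a sufficient number of instructions that grows like the barrier divided by the evidence per instruction. Their selector, PASS, accordingly gives a concept a weight exponential in its estimated barrier.

That analysis treats one concept at a time and gives only upper bounds. The long tail never enters it. In a trained model, however, all instructions share parameters, so overcoming one high barrier can create barriers elsewhere. Two challenges follow.

**C1. The cost of the tail.** How does the error of cross-entropy training depend on the distribution of barriers, the number of instructions and the training time?

**C2. The remedy.** How much of this cost can selection remove, and what information must the selector use?

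We answer both for a linearized autoregressive model with a margin. The pretrained logits are arbitrary.

For **C1**, Theorem 1 reduces the barrier distribution to one number, the effective barrier, and shows that the worst-case error is linear in it whenever it exceeds a logarithmic term. Under a long tail this number grows with training time, so fine-tuning can overfit clean, separable data. This contrasts with training from scratch (Shamir, 2021). In our lower bound, the errors fall on instructions that the pretrained model answered correctly.

For **C2**, we compare three interventions.

- Among allocations that see only barriers, discarding the highest barriers is worst-case optimal, up to constants and an additive logarithmic term (Theorem 2).
- For the penalized learner, an exchange algorithm that uses features overcomes all barriers up to a level proportional to the budget. For bounded response length, no selector can improve this level by more than a constant (Theorem 3).
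- Lowering the correct token's logit by a constant during training moves the cost of barriers from data to training time (Theorem 4).

## 2 Preliminary

This section fixes the model, the two learners and the error measures.

**Notations.** An instruction $z$ is a prompt with its correct response, which has $L(z)\le L$ tokens from a finite vocabulary. Let $w$ be the parameter update, so that $w=0$ is the pretrained model. Given the correct prefix, the log-odds of a wrong token $v$ against the correct token at position $j$ are
$$b_{jv}(z)-\langle w,\phi_{jv}(z)\rangle .$$
This form is exact when only the output layer is tuned, and is the first-order expansion otherwise. The total odds against the correct token are
$$o_j(w;z)=\sum_v\exp\big(b_{jv}(z)-\langle w,\phi_{jv}(z)\rangle\big).$$

**Assumption 1 (Margin).** All features satisfy $\|\phi_{jv}(z)\|\le1$, and some unit vector $w^\star$ satisfies $\langle w^\star,\phi_{jv}(z)\rangle\ge\gamma>0$ for all of them.

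This assumption is in force throughout. The dimension is unrestricted, and $\gamma^2$ plays the role of evidence per instruction.

**Supervised fine-tuning.** Let $\ell(w;z)=L(z)^{-1}\sum_j\log(1+o_j(w;z))$ be the cross-entropy, and let $f$ be its average over $n$ training instructions. We consider two learners, each with a *training time* $\tau>0$ and an output $\hat w$.

- **GD** takes $T$ full-batch gradient steps on $f$ from $w_0=0$, with step size $\eta\le1$. Here $\tau=\eta T$.
- **REG** minimizes $f(w)+\|w\|^2/(2\tau)$. For single-token responses, this is the mode of the Gibbs posterior under a Gaussian prior centred at the pretrained model.

Results apply to both unless stated otherwise. We write
$$K=\tau/n,\qquad \bar n=n\log(1+K),\qquad \Lambda=\log(e+\gamma^2\tau).$$
The number $K$ is the total step size spent on each instruction, the analogue of epochs times learning rate. The letter $c$ denotes a positive absolute constant.

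**Problem definition.** For a task distribution $P$, define
$$\mathcal E(w)=\mathbb E_{z\sim P}\Big[\frac1{L(z)}\sum_j\frac{o_j}{1+o_j}\Big],\qquad \mathcal E_{\rm dec}(w)=P(\text{some }o_j\ge1).$$
The first is the probability of sampling a wrong token. We say that $w$ *fails* on $z$ if some $o_j(w;z)\ge1$. Otherwise greedy decoding reproduces the response. Since $\mathcal E_{\rm dec}\le2L\,\mathcal E$, upper bounds on $\mathcal E$ carry over to $\mathcal E_{\rm dec}$. All our lower bounds use one token with one competitor, so they apply to both measures.

## 3 Theoretical Analysis

We first define the barrier of an instruction, and then the summary of the barrier distribution that controls the error.

**Definition 1 (Prior barrier).** The barrier of $z$ is $b(z)=\max_j\log o_j(0;z)$. For a finite random variable $B\ge0$, let $\mathcal P(B,\gamma)$ be the set of tasks that satisfy Assumption 1 and $P(b(z)>v)\le\Pr(B>v)$ for all $v$.

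This is an output-level counterpart of the concept-level barrier of Wang et al. One forward pass of the pretrained model computes it.

**Definition 2 (Effective barrier).** For $u>0$, let $h_u(b)=\min\{b/u,1/\gamma\}\,\mathbf 1\{b\ge u\}$. The effective barrier is
$$U(B)=\sup\{u>0:\ u\le\gamma^2\tau\,\mathbb E\,h_u(B)\},\qquad\sup\varnothing=0 .$$

Informally, $U(B)$ is the highest level that training has had time to climb. A sample does not contain arbitrarily rare barriers, so we also need a cutoff. For $p\in(0,1]$, let $Q(p)=\sup\{v:\Pr(B\ge v)\ge p\}$ and $B_p=\min\{B,Q(p)\}$.

**Theorem 1 (Barrier Law).** Train on $n$ i.i.d. instructions from $P$.

(a) Every $P\in\mathcal P(B,\gamma)$ satisfies
$$\mathbb E\,\mathcal E(\hat w)\le40\,\frac{U(B)+\Lambda}{\gamma^2\bar n}.$$
Moreover, with probability at least $2/3$,
$$\mathcal E(\hat w)\le205\,\frac{U(B_{1/(10n)})+\Lambda}{\gamma^2\bar n}.$$

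(b) Suppose $\gamma\le1/10$, $n\ge20$ and $U(B_{20/n})\ge16$. There is a task $P\in\mathcal P(B,\gamma)$, depending on $n$ and $\tau$, such that with probability at least $2/3$ the model $\hat w$ fails on a set of mass at least
$$c\,\min\Big\{1,\frac{U(B_{20/n})}{\gamma^2\bar n}\Big\}.$$
The pretrained model answers every instruction in this set correctly.

*Proof.* See Appendices A.2 and A.3. ∎

The bounds in (a) do not involve the dimension, the vocabulary size or the response length. If $B$ is constant and $\tau\ge B/\gamma^2$, then $U(B)=B$. For fixed $K$ and $B\ge\max\{16,\Lambda\}$, the worst-case error is then of order $B/(\gamma^2n)$. This is a two-sided form of the barrier-over-evidence rule. A long tail behaves differently, because $U$ keeps growing.

**Corollary 1 (Long-Tail Overfitting).** Fix $a>0$, $L$ and $\gamma\le1/10$, and let $\Pr(B\ge v)=v^{-a}$ for $v\ge1$. For large $n$ and $\tau$ with $\log\tau\le n^{1/a}$, the worst-case median of $\mathcal E_{\rm dec}(\hat w)$ over $\mathcal P(B,\gamma)$ is
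$$\Theta\left(\min\left\{1,\ \frac{\min\{\tau^{1/(a+1)},\,n^{1/a}\}}{n\log(1+\tau/n)}\right\}\right).$$
For $\log\tau\ge n^{1/a}$, it is $O(1/n)$. The constants depend only on $a,L,\gamma$.

*Proof.* See Appendix A.3. ∎

The worst-case error therefore has three phases.

1. Until $\tau\asymp n$, it falls like $\tau^{-a/(a+1)}$.
2. It then rises to $\min\{1,n^{1/a-1}/\log n\}$ at $\tau\asymp n^{1+1/a}$, as the rare instructions are fitted.
3. It falls again only at the rate $1/\log\tau$.

For $a<1$, it stays above a positive constant for all $(n\log n)^{a+1}\le\tau\le\exp(n^{1/a-1})$. For $a>1$, it tends to zero uniformly over $\tau\ge n$.

## 4 Method

We now examine three ways to reduce the cost of the tail. The first two change the data, and the third changes the loss.

### 4.1 M1: Allocation by Barrier

A *barrier-based allocation* draws $n$ i.i.d. training instructions in two stages. It draws a barrier from some reweighting $\mu$ of the barrier law of $P$. It then draws an instruction from $P$ conditioned on that barrier. The law $\mu$ may depend on the barrier law of $P$ and on $n,\tau,\gamma$.

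Sampling in proportion to $e^{b(z)}$ is one example. PASS as a whole is not, since it also uses representations. Define
$$u_\circ=\sup\{u\ge0:\ \Pr(B\ge u)\ge u/(\gamma^2\bar n)\}.$$

**Theorem 2 (Limit of Barrier-Based Allocation).**

(a) For every $P\in\mathcal P(B,\gamma)$, sampling from $P$ conditioned on $b(z)\le u_\circ$ gives $\mathbb E\,\mathcal E(\hat w)\le41(u_\circ+\Lambda)/(\gamma^2\bar n)$.

(b) Suppose $\gamma\le1/10$, $n\ge20$ and $u_\circ\ge16$. Every barrier-based allocation has $\mathbb E\,\mathcal E_{\rm dec}(\hat w)\ge c\,u_\circ/(\gamma^2\bar n)$ on some $P\in\mathcal P(B,\gamma)$.

*Proof.* See Appendix A.4. ∎

An allocation that gives the tail too little leaves it unlearned. One that gives it enough can damage a comparable mass of head instructions, and barriers alone do not reveal which ones.

### 4.2 M2: Selection by Evidence

A selector that refits the model can find the damaged instructions. Our exchange algorithm, given in Appendix B, considers the pool instructions with barrier at most $u$. It repeatedly adds one on which the current model fails, and removes the selected instruction that is best fitted. Repeated instructions are allowed.

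**Theorem 3 (Optimal Selection).** Let the learner be REG.

(a) Suppose $u\ge0$ and
$$u+\Lambda\le\frac{\gamma^2n\log(1+K/L)}{224}.$$
Take any finite pool that contains an instruction with barrier at most $u$. The algorithm stops after at most $16\tau(u+1)/\log(1+K/L)$ exchanges. The model trained on its $n$ instructions fails on no pool instruction with barrier at most $u$.

If the pool consists of $N>n$ i.i.d. draws from $P\in\mathcal P(B,\gamma)$, then, except with probability $\delta$, the returned model satisfies
$$\mathcal E_{\rm dec}(\hat w)\le\Pr(B>u)+\frac{n\log N+\log(1/\delta)}{N-n}.$$

(b) Suppose $\gamma\le1/10$ and $u>16\gamma^2\bar n$. For some $P\in\mathcal P(B,\gamma)$, every choice of $n$ instructions from the support of $P$ has $\mathcal E_{\rm dec}(\hat w)\ge\frac12\Pr(B\ge u)$.

*Proof.* See Appendix A.5. ∎

The two thresholds have the same order when $L$ is bounded or $K\ge L^2$, provided $\Lambda$ is small compared with them.

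### 4.3 M3: An Offset in the Loss

Cross-entropy nearly stops pushing once an instruction is fitted. The training margins thus stay small even after a large update. We counter this by subtracting $M\ge0$ from the correct token's logit during training only, which replaces $o_j$ by $e^Mo_j$ in the loss.

**Theorem 4 (Barrier-Free Sample Size).** Train on $n$ i.i.d. instructions from any $P\in\mathcal P(B,\gamma)$. With $M=K$,
$$\mathbb E\,\mathcal E(\hat w)\le\frac7{\gamma^2n}+18\,\frac{U(B)+\Lambda}{\gamma^2\tau}.$$
With $M=K/L$,
$$\mathbb E\,\mathcal E_{\rm dec}(\hat w)\le\frac{10}{\gamma^2n}+25L\,\frac{U(B)+\Lambda}{\gamma^2\tau}.$$
For every $B$, the second terms tend to zero as $\tau\to\infty$.

*Proof.* See Appendix A.2. ∎

The offset requires no knowledge of $B$ or $\gamma$. For $M=K$, the second term has the order that Theorem 1 gives for standard SFT with unlimited data. The first term has the order of the classical minimax rate for learning with margin $\gamma$ (Ehrenfeucht et al., 1989).

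The table collects the worst-case rates of $\mathcal E_{\rm dec}$ for Pareto barriers, in the senses stated above. It fixes $L$ and $\gamma\le1/10$ and omits logarithms. Below the first row, $\tau$ is polynomial in $n$ and at least $n^{1+1/a}$.

| Training | Rate |
|---|---|
| Random data, stopped at $\tau\asymp n$ | $n^{-a/(a+1)}$ |
| Random data | $\min\{1,n^{1/a-1}\}$ |
| Best barrier-based allocation | $n^{-a/(a+1)}$ |
| Best selection from a large pool (REG) | $n^{-a}$ |
| Random data with offset | $n^{-1}$ |

For REG with $a<1$, the offset on random data has a better worst-case rate than any selection under the standard loss.

## 5 Related Work

For separable data and zero initialization, Shamir (2021) proves error $\tilde O(1/(\gamma^2T)+1/(\gamma^2n))$ at every time $T$. Schliserman and Koren (2023) give nearly tight bounds on the surrogate loss. Applied to a logistic loss shifted by a constant barrier $B$, their upper bound is quadratic in $B+\log T$. Ours is linear, concerns prediction error, and allows barriers that vary across instructions without bound. Mousavi-Hosseini and Erdogdu (2026) use essentially our margin condition for autoregressive models, and study the barrier that a base model creates for policy gradients. Sun and Raskutti (2026) analyze early stopping for fine-tuning wide networks. Gekhman et al. (2024) and Ghosal et al. (2024) find that fine-tuning on poorly known facts harms factual accuracy. Theorem 1(b) exhibits a mechanism of this kind and measures it.

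Our proofs build on several known ideas. Lemma 1 adapts the perceptron argument (Novikoff, 1962; Ji and Telgarsky, 2018). Lemma 2 uses algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016; Schliserman and Koren, 2022), in the spirit of leave-one-out bounds through dual coefficients (Jaakkola and Haussler, 1999). Opposing features appear in the lower bounds of Shamir and of Schliserman and Koren. The exchange step follows core-set constructions (Bădoiu and Clarkson, 2008), and its generalization bound is sample compression (Littlestone and Warmuth, 1986). Additive margins in the softmax are established practice (Gimpel and Smith, 2010; Cao et al., 2019). What Theorem 4 adds is the choice of their size and the resulting guarantee.

## 6 Conclusion

In linearized fine-tuning with a margin, the effective barrier determines the worst-case cost of a long tail. High-barrier instructions can damage what the model already knows. Barrier-based allocation can do little better than discard them, while feature-based selection and an offset in the loss both improve the rate.

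The lower bounds are worst-case statements, and they do not cover the additive term $\Lambda$. Theorem 3 is proved for REG only. We do not treat feature learning, noisy responses or adaptive optimizers, and we report no experiments.

## A Details of Theoretical Analysis

### A.1 Two Lemmas

We treat all offsets $M\ge0$ together, so here $\ell$ and $f$ include the offset. Put $s_j=e^Mo_j/(1+e^Mo_j)$. Let $g_M(w;z)$ be the average of $s_j$ over tokens, and let $\bar g(w)$ be the average of $g_M$ over the training set.

The negative gradient of the loss at token $j$ is $s_j\sum_vp_v\phi_{jv}$, where $p_v\propto\exp(b_{jv}-\langle w,\phi_{jv}\rangle)$ is a probability vector. Hence
$$\|\nabla\ell\|\le g_M,\qquad\langle-\nabla\ell,w^\star\rangle\ge\gamma g_M. \tag{1}$$
Each token's Hessian is a covariance of vectors of norm at most 1, so $\ell$ is convex and 1-smooth.

For GD, set $\alpha_i=\frac\eta n\sum_{t<T}g_M(w_t;z_i)$ and $R=\max_{t\le T}\|w_t\|$. For REG, where $\hat w=-\tau\nabla f(\hat w)$, set $\alpha_i=Kg_M(\hat w;z_i)$ and $R=\|\hat w\|$. In both cases (1) gives
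$$A:=\sum_i\alpha_i\le\langle\hat w,w^\star\rangle/\gamma\le R/\gamma. \tag{2}$$

**Lemma 1 (Distance travelled).** For every training set and every $u>0$,
$$\gamma R\le2u+2M+2\Lambda+3+2\gamma^2\tau\,\hat h,\qquad\hat h=\frac1n\sum_ih_u(b(z_i)).$$
For an i.i.d. sample from $P\in\mathcal P(B,\gamma)$, it follows that $\mathbb E[\gamma R]\le4U(B)+2M+5\Lambda$.

*Proof.* Let $r=\gamma R$. We may assume $r\ge\max\{u,1\}$. Fix an instruction with barrier $b$, a token $j$, and $\|w\|\le R$. We have $\langle w,\phi_{jv}\rangle=b_{jv}-\log p_v-\log o_j$. Jensen's inequality and $e^Mo_j\ge s_j$ therefore give
$$\sum_vp_v\langle w,\phi_{jv}\rangle\le b+M+\log(1/s_j).$$
The left side is also at most $R$, so we may replace $b$ by $\min\{b,R\}$.

Since $r\ge u$, we have $\min\{b,R\}\le u+r\,h_u(b)$. Also $s\log(1/s)\le s\Lambda+e^{-\Lambda}$ for $s>0$. Multiplying by $s_j\le1$ and averaging yields
$$\langle-\nabla f(w),w\rangle\le(u+M+\Lambda)\,\bar g(w)+e^{-\Lambda}+r\hat h. \tag{3}$$

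For GD, $\|w_{t+1}\|^2-\|w_t\|^2\le2\eta\langle-\nabla f(w_t),w_t\rangle+\eta\bar g(w_t)$. For REG, $\|\hat w\|^2=\tau\langle-\nabla f(\hat w),\hat w\rangle$. The right side of (3) is nonnegative, so in both cases
$$R^2\le(2u+2M+2\Lambda+1)A+2\tau e^{-\Lambda}+2\tau r\hat h .$$
Multiply by $\gamma^2/r$, and use $\gamma^2A\le r$ and $\gamma^2\tau e^{-\Lambda}\le1\le r$. This proves the first claim.

The function $h_u$ is nondecreasing in $b$. So for $u>U(B)$ we have $\gamma^2\tau\,\mathbb E\hat h\le\gamma^2\tau\,\mathbb Eh_u(B)<u$. Let $u\downarrow U(B)$ and use $\Lambda\ge1$. ∎

**Lemma 2 (Fit and stability).** We have $\bar g(\hat w)\le\sqrt2R/(\gamma\tau)$. If replacing $z_i$ by $z_i'$ produces the output $\hat w'$ and the weight $\alpha_i'$, then $\|\hat w-\hat w'\|\le\alpha_i+\alpha_i'$.

*Proof.* For REG, $\bar g(\hat w)=A/\tau$, and (2) applies. To prove stability, subtract the two optimality conditions and take the inner product with $\hat w-\hat w'$. The shared instructions contribute a nonpositive amount by convexity. The other two terms contribute at most $(\alpha_i+\alpha_i')\|\hat w-\hat w'\|$ by (1).

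For GD, we use three standard facts about convex 1-smooth functions with $\eta\le1$. The gradient is cocoercive, a gradient step is nonexpansive, and for every $v$,
$$2\eta\,(f(w_{t+1})-f(v))\le\|w_t-v\|^2-\|w_{t+1}-v\|^2 .$$

Write $G_t=\nabla f(w_t)$. Cocoercivity gives $\eta\langle G_t-G_{t+1},G_t\rangle\ge\|G_t-G_{t+1}\|^2$, and hence $\langle G_t,G_{t+1}\rangle\ge\|G_{t+1}\|^2$. Thus $\|G_t\|$ is nonincreasing. By convexity, $f(w_t)-f(w_{t+1})\ge\eta\|G_T\|^2$ for $t<T$. Summing the display with $v=w_T$ gives
$$\eta^2T(T-1)\|G_T\|^2\le\|w_T\|^2.$$
So $\tau\|G_T\|\le\sqrt2R$ when $T\ge2$. For $T=1$, use $\eta\|G_1\|\le\eta\|G_0\|=\|w_1\|$. The first claim now follows from $\gamma\bar g(w_T)\le\|G_T\|$.

Finally, the step on the shared instructions is nonexpansive. Step $t$ therefore increases the distance between the two runs by at most $\frac\eta n\big(g_M(w_t;z_i)+g_M(w_t';z_i')\big)$. Summing gives the second claim. ∎

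### A.2 Proofs of Theorem 1(a) and Theorem 4

Let $\hat w'$ be trained with $z_i$ replaced by an independent copy. Then $\mathbb E\,\mathcal E(\hat w)=\mathbb E\,g_0(\hat w';z_i)$.

Fix $d\ge0$ with $d+M>0$. If $\|\hat w-\hat w'\|\le d+M$, then $o_j(\hat w';z_i)\le e^{d+M}o_j(\hat w;z_i)$, so $g_0(\hat w';z_i)\le e^dg_M(\hat w;z_i)$. By Lemma 2 and Markov's inequality, the opposite event has probability at most $2\mathbb E\alpha_i/(d+M)$. Averaging over $i$, and using (2) and Lemma 2, gives
$$\mathbb E\,\mathcal E(\hat w)\le\frac{\mathbb E[\gamma R]}{\gamma^2}\left(\frac{\sqrt2\,e^d}\tau+\frac2{n(d+M)}\right). \tag{4}$$

**Theorem 1(a).** Take $M=0$ and $d=1+\frac12\log(1+K)$. Since $\log(1+K)\le K/\sqrt{1+K}$, the bracket in (4) is at most $(\sqrt2e+4)/\bar n\le8/\bar n$. Lemma 1 gives the bound in expectation.

For the second bound, let $p=1/(10n)$ and $H=\{z:b(z)\le Q(p)\}$. Then $P(H^c)\le p$, so the sample lies in $H$ with probability at least $0.9$. Also $P(\cdot\mid H)\in\mathcal P(B_p,\gamma)$. Conditionally on the sample lying in $H$, the expected error is therefore at most
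$$p+40\,\frac{U(B_p)+\Lambda}{\gamma^2\bar n}.$$
Concavity gives $\gamma^2\bar n\le n\Lambda$, so $p\le\Lambda/(\gamma^2\bar n)$. Apply Markov's inequality with factor 5. The total failure probability is at most $0.3$.

**Theorem 4.** Take $d=0$ and $M=K$ in (4). Lemma 1 gives the bound $(\sqrt2+2)(4U(B)+2K+5\Lambda)/(\gamma^2\tau)$, which implies the first claim.

For the second, suppose $\|\hat w-\hat w'\|\le M$ and $\hat w'$ fails on $z_i$. Then $g_M(\hat w;z_i)\ge1/(2L)$. With $M=K/L$, it follows that
$$\mathbb E\,\mathcal E_{\rm dec}(\hat w)\le2L\,\mathbb E\bar g(\hat w)+\frac{2\mathbb EA}{nM}\le\frac{(2\sqrt2+2)L\,\mathbb E[\gamma R]}{\gamma^2\tau},$$
and Lemma 1 applies.

Finally, for each $\varepsilon>0$ we have $\mathbb Eh_{\varepsilon\tau}(B)\le\Pr(B\ge\varepsilon\tau)/\gamma\to0$. Since $h_u$ is nonincreasing in $u$, this gives $U(B)\le\varepsilon\tau$ for large $\tau$. ∎

### A.3 Proofs of Theorem 1(b) and Corollary 1

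In the lower bounds, an instruction is a pair $(b,\phi)$, with log-odds $b-\langle w,\phi\rangle$ against its answer. Write $\operatorname{sig}(t)=1/(1+e^{-t})$. Let $e_1,e_2,e_3,\xi_1,\dots,\xi_D$ be orthonormal, with $D=50n^2$. The symbol $\xi$ denotes a uniformly random one of the $\xi_l$.

**Lemma 3 (Damage to the head).** Let $\gamma\le1/10$ and $u\ge16$. Suppose the training instructions are i.i.d. with barrier law $\mu$, and that:

1. $\gamma^2\tau\,\mathbb E_\mu h_u(b)\ge u/2$;
2. the support of $\mu$ has a largest point, of mass at least $10/n$;
3. some instructions with barrier $-1$ are marked *exposed*, with total training probability at most $q=10^{-5}u/(\gamma^2\bar n)$.

Then features satisfying Assumption 1 can be assigned so that, with probability at least $2/3$, the model $\hat w$ has positive log-odds on at least half of the exposed instructions.

*Proof.* **Construction.** Put $\sigma=2\gamma$ and $m=\log(1+K)$. Some instructions with $b\ge u$ will be marked *active*. Assign
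$$\phi=\begin{cases}\rho(b)\,e_1,\quad\rho(b)=\min\{\sigma b/u,1\},&\text{if active},\\ \sigma(2e_2-e_1)+\xi/2,&\text{if exposed},\\ e_3,&\text{otherwise}.\end{cases}$$
Assumption 1 holds with $w^\star=(e_1+e_2+e_3)/\sqrt3$.

**A good sample.** Let $y=\sigma K\sum\rho(b_i)$, summed over the active training instructions. We have $\rho(b)\ge\gamma h_u(b)$ for $b\ge u$. So activating all such instructions gives $\mathbb Ey\ge u$ by condition 1. We distinguish two cases.

- *Case I: $u>96K$.* Activate them independently, with the probability that makes $\mathbb Ey=u/2$. Each summand of $y$ is at most $u/480$, so $\operatorname{Var}y\le u^2/960$. By Chebyshev's inequality, $y\in[u/4,u]$ except with probability $1/60$.
- *Case II: $u\le96K$.* Activate all of them. By condition 2, each summand is at most $\mathbb Ey/10$, so $\operatorname{Var}y\le(\mathbb Ey)^2/10$. Thus $y\ge u/4$ except with probability $16/90$.

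Let $k$ be the number of exposed training instructions. We have $k\le10nq$ except with probability $0.1$. Their vectors $\xi$ are distinct except with probability $0.01$. All these events hold together with probability at least $2/3$, and we fix such a sample. Then
$$\lambda:=20\sigma^2k\le u/(64m).$$

**Reduction to two variables.** By symmetry, each GD iterate and the REG solution have the form
$$w=\frac x\sigma e_1+4\beta\sum_{i\text{ exposed}}\phi_i+\kappa e_3,\qquad x,\beta\ge0 .$$
Here the first term is the contribution of the active instructions. The log-odds are:

- at least $b(1-x/u)$ on an active instruction;
- $x-1-(\lambda+1)\beta$ on an exposed training instruction;
- $x-1-\lambda\beta$ on an exposed instruction whose $\xi$ is unseen.

The last group contains at least half of the exposed instructions, so it suffices to show that its final log-odds are positive.

While $x\le u$, every active instruction has error probability at least $1/2$. For GD, the increment $x_{t+1}-x_t$ thus lies in $[0,y/T]$, and is at least $y/(2T)$ if $x_t\le u$. For REG, $x\le u$ implies $x\ge y/2$. In both cases the final value satisfies $\hat x\ge\min\{u,y/2\}\ge u/8$, so $\hat x-1\ge u/16$.

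If $k=0$, we are done. Otherwise we must show that the final value $\hat\beta$ is smaller than
$$\beta^*:=\frac{\hat x-1}\lambda\ \ge\ \zeta:=\frac u{16\lambda}\ \ge\ 4m .$$

**REG.** The optimality condition is $\hat\beta=\frac K4\operatorname{sig}(\hat x-1-(\lambda+1)\hat\beta)$. If $\hat\beta\ge\beta^*$, then
$$\hat\beta\le\frac K4e^{-\hat\beta}\le\frac K{4(1+K)}\le\frac m4,$$
which is a contradiction.

**GD.** The update is
$$\beta_{t+1}=\beta_t+\frac K{4T}\operatorname{sig}\big(x_t-1-(\lambda+1)\beta_t\big).$$
Its right side is nondecreasing in $\beta_t$, because $K/T\le1/n$ and $\lambda\le n$.

Put $\bar\beta_t=(x_t-2)/\lambda$ and $\tilde\beta=\max\{\beta_t,\bar\beta_t\}$. Evaluating the update at $\tilde\beta$ gives $\beta_{t+1}\le\tilde\beta+\delta$, where $0\le\delta\le\min\{\frac14,\frac K{4T}e^{1-\tilde\beta}\}$. Since $e^\delta\le1+\frac43\delta$,
$$e^{\beta_{t+1}}\le\max\{e^{\beta_t},e^{\bar\beta_t}\}+K/T .$$
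With $\theta_t=1-t/T$, induction yields
$$e^{\hat\beta}\le\max\Big\{1+K,\ \max_{t<T}\big(e^{\bar\beta_t}+\theta_tK\big)\Big\}. \tag{5}$$

The first entry equals $e^m<e^{\beta^*}$. For the others, suppose $\beta^*-\bar\beta_t\ge\omega\zeta$ with $\omega\in(0,1]$. By concavity,
$$e^{\beta^*}-e^{\bar\beta_t}\ge e^\zeta(1-e^{-\omega\zeta})\ge\omega(e^\zeta-1)\ge\omega\big((1+K)^4-1\big)>\omega\max\{K,6K^2\}.$$
Now $\beta^*-\bar\beta_t=(x_T-x_t+1)/\lambda$.

- In Case I, $x_t\le y\le u$ throughout. Hence $x_T-x_t\ge\theta_tu/8$, and we may take $\omega=\theta_t$.
- In Case II, we may take $\omega=16/u$, and then $6\omega K^2\ge K$.

In both cases $e^{\beta^*}>e^{\bar\beta_t}+\theta_tK$. By (5), $\hat\beta<\beta^*$. ∎

**Theorem 1(b).** With probability $1/2$ draw the barrier from $B_{20/n}$, and otherwise set it to $-1$. Mark a mass $\min\{1/2,q\}$ of the latter instructions as exposed, and take $u=U(B_{20/n})$.

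The function $h_u$ is bounded and left-continuous in $u$, so the supremum in Definition 2 is attained. This gives condition 1. Condition 2 holds because $\Pr(B\ge Q(p))\ge p$. Now apply Lemma 3. Exposed instructions have barrier $-1$, so the pretrained model answers them correctly. ∎

**Corollary 1.** For $u\ge1$, we have $\Pr(B_p\ge u)=u^{-a}\mathbf 1\{u\le p^{-1/a}\}$. Also
$$\Pr(B_p\ge u)\le\mathbb Eh_u(B_p)\le\Pr(B_p\ge u)/\gamma.$$
Both effective barriers with a cutoff in Theorem 1 are therefore $\Theta(\min\{\tau^{1/(a+1)},n^{1/a}\})$. Up to a constant, this dominates $\Lambda$ when $\log\tau\le n^{1/a}$. Beyond that time, the numerator in Theorem 1(a) is $O(\log\tau)$ and $\bar n=\Theta(n\log\tau)$. ∎

### A.4 Proof of Theorem 2

Write $u=u_\circ$. By its definition,
$$\Pr(B>u)\le\frac u{\gamma^2\bar n}\le\Pr(B\ge u).$$

**(a)** The discarded mass is at most $u/(\gamma^2\bar n)$. If it equals 1, the bound holds for any model. Otherwise the conditioned task has barriers at most $u$, and the constant variable $u$ has effective barrier at most $u$. Apply Theorem 1(a) and add the discarded mass.

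**(b)** Let the barrier be $u$ with probability $p=u/(2\gamma^2\bar n)\le1/2$, and $-1$ otherwise. The allocation gives the barrier $u$ some probability $p'$, which does not depend on the features.

Suppose first that $np'\ge10$ and $\gamma^2\tau p'\ge u/2$. Mark a fraction $q$ of the instructions with barrier $-1$ as exposed. Their training probability is at most $q$, and their mass under $P$ is at least $q/2$. Since $h_u(u)=1$, Lemma 3 applies and gives expected error at least $q/6$.

Otherwise, give the instructions with barrier $u$ the feature $\frac2{\sqrt3}\gamma e_1$, and give the rest $e_3$. Assumption 1 holds with $w^\star=\frac{\sqrt3}2e_1+\frac12e_3$. If $J$ instructions with barrier $u$ are drawn, then $\alpha_i\le K$ shows that their log-odds remain at least $u-\frac43\gamma^2KJ$.

- If $np'<10$, then $J=0$ with probability at least $(1-10/n)^n\ge2^{-20}$.
- If $\gamma^2\tau p'<u/2$, then $\mathbb E[\frac43\gamma^2KJ]<\frac23u$. By Markov's inequality, the log-odds stay positive with probability at least $1/3$.

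Either way, the model fails on mass $p$ with probability bounded below by an absolute constant. ∎

### A.5 Proof of Theorem 3

**(a)** For a multiset $S$, let $w_S$ attain
$$\Psi(S)=\min_w\Big\{K\sum_{z\in S}\ell(w;z)+\tfrac12\|w\|^2\Big\}.$$
For $|S|=n$, this is the REG solution. Put $m=\log(1+K/L)$. Consider one exchange, which adds $z$ to form $S'$ and then removes $z_i\in S$. Write $w'=w_{S'}$.

*Adding gains at least $(m+m^2)/8$.* Let $d=\|w'-w_S\|$. Since $w_S$ fails on $z$, we have $\ell(w';z)\ge L^{-1}\log(1+e^{-d})\ge e^{-d}/(2L)$. Strong convexity gives
$$\Psi(S')-\Psi(S)\ge\tfrac12(e^m-1)e^{-d}+\tfrac12d^2 .$$
If $d^2\ge(m+m^2)/4$, the second term suffices. Otherwise $d\le m/2+1/4$, and the first term is at least
$$e^{-1/4}\sinh(m/2)\ge e^{-1/4}\Big(\frac m2+\frac{m^3}{48}\Big)\ge\frac{m+m^2}8 .$$
For the last step, divide by $m$. The difference of the two sides is a convex quadratic with negative discriminant.

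*Removing loses at most $(m+m^2)/16$.* The vector $w'$ is the REG solution on $S'$ at time $K(n+1)\le2\tau$. Apply Lemma 1 with a threshold decreasing to $u$, so that $\hat h=0$. Together with (2), it gives
$$K\sum_{z'\in S'}g_0(w';z')\le\frac{2u+7\Lambda}{\gamma^2}\le\frac{nm}{32}.$$
The removed instruction therefore has $\alpha:=Kg_0(w';z_i)\le m/32$. Each of its tokens has $s_j\le L\alpha/K\le1/32$, so $K\ell(w';z_i)\le2\alpha$.

The objective for $S'\setminus\{z_i\}$ is 1-strongly convex. At $w'$, it has value at least $\Psi(S')-2\alpha$ and gradient norm at most $\alpha$. Hence
$$\Psi(S')-\Psi(S'\setminus\{z_i\})\le2\alpha+\alpha^2/2\le(m+m^2)/16 .$$

Each exchange thus raises $\Psi$ by at least $m/16$. Evaluating at $w=0$ shows $0\le\Psi(S)\le\tau(u+1)$. This bounds the number of exchanges, and the stopping rule gives the claim about the pool.

For generalization, fix an $n$-tuple of pool indices. Its model is independent of the at least $N-n$ other instructions. Suppose it fails on a subset of $\{b\le u\}$ with mass greater than $\varepsilon$. Those instructions all avoid that subset with probability at most $e^{-\varepsilon(N-n)}$. Take a union bound over the $N^n$ tuples, and add $P(b>u)\le\Pr(B>u)$.

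**(b)** With probability $\Pr(B\ge u)$, use the barrier $u$ and the feature $2\gamma e_1+\xi/2$. Otherwise use the barrier $-1$ and the feature $e_3$. Assumption 1 holds with $w^\star=(e_1+e_3)/\sqrt2$.

Fix any selection, and let $A'$ be the total weight $\alpha_i$ of its instructions with barrier $u$. At least half of all instructions with barrier $u$ have an unseen $\xi$, and their log-odds are $u-4\gamma^2A'$.

Suppose this quantity is nonpositive. Then each selected instruction with barrier $u$ has log-odds at most $-\alpha_i/4$, so $\alpha_i\le Ke^{-\alpha_i/4}$. Since $K/(1+K)\le\log(1+K)$, this forces $\alpha_i\le4\log(1+K)$. It follows that $u\le4\gamma^2A'\le16\gamma^2\bar n$, a contradiction. ∎

## B Pseudo Code

**Algorithm 1: Exchange selection.** The input is a pool, a budget $n$, a weight $K$ and a level $u$. The model $w_S$ is defined in Appendix A.5.

1. Let $\mathcal D_u$ be the pool instructions with barrier at most $u$.
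2. Let $S$ be any multiset of $n$ instructions from $\mathcal D_u$.
3. While $w_S$ fails on some $z\in\mathcal D_u$:
   - add $z$ to $S$ to form $S'$, and compute $w_{S'}$;
   - choose $z_i\in S$ with the smallest token error $g_0(w_{S'};z_i)$;
   - replace $S$ by $S'$ with one copy of $z_i$ removed.
4. Return $S$.
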